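\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\half}{\tfrac12}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zeros}{\mathbf{0}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\gap}{\mathrm{gap}}

\title{Maximizing Margins at the Optimal Superlinear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a matrix $A$ with $n$ columns in the unit ball, the point of their convex hull nearest to the origin gives either the maximum-margin classifier or a certificate that no classifier exists. Ramdas and Pe\~na proved that the Normalized Perceptron approaches this point at rate $1/\sqrt t$. Later methods achieve faster polynomial rates, or linear rates governed by a condition measure. We show that $t$ matrix-vector products suffice for an error of order $\exp(-\Omega(\min\{t,\ \sigma_A t^{3/2}/\log n\}))$. Here $\sigma_A$ is a reciprocal Hoffman constant, which is positive for every $A$ and is at least half of both the facial distance and the magnitude of the negative affine-margin. The algorithm is deterministic and need not know $\sigma_A$. We then prove that the exponent $\sigma_A t^{3/2}/\log n$ is optimal up to an absolute constant among deterministic algorithms, for both the primal and the dual problem, when the matrix is large and $\log n\le t=O(\sigma_A^{-2})$.
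\end{abstract}

\section{Introduction}

Let $a_1,\dots,a_n\in\R^d$ be points with $\|a_i\|\le1$, arranged as the columns of a matrix $A$. By Gordan's theorem, exactly one of the following two problems has a solution:
\begin{equation}
\text{find } w \text{ such that } A^Tw>\zeros, \tag{P}
\end{equation}
\begin{equation}
\text{find a probability vector } p \text{ such that } Ap=\zeros. \tag{D}
\end{equation}
The primal problem (P) is linear classification, and there one usually wants the solution of largest margin. In the dual problem (D) one wants to make $\|Ap\|$ as small as possible.

Iterative methods for these problems access the data through \emph{products}, that is, evaluations of $p\mapsto Ap$ or $w\mapsto A^Tw$. We ask how many products are needed for a highly accurate solution. Since $\min\{n,d\}$ products reveal the whole matrix, the bounds of interest are those in which the size of $A$ appears at most logarithmically.

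\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\triangle$ for the probability simplex in $\R^n$, $e_i$ for coordinate vectors, and $\dist_1$ for $\ell_1$ distance. The span and convex hull of the columns are $\lin(A)$ and $\conv(A)$. The orthogonal projection onto a subspace $V$ is $P_V$. Logarithms are natural unless a base is shown, and
\[
\Lambda:=2+\log(2n).
\]

\subsection{Margins and Convergence Rates}

Following Ramdas and Pe\~na \cite{RP}, the affine-margin is
\[
\rho_A:=\max_{w\in\lin(A),\ \|w\|=1}\ \min_i w^Ta_i,
\]
with $\rho_A^+=\max\{\rho_A,0\}$ and $\rho_A^-=\min\{\rho_A,0\}$. Let $c_*$ be the point of $\conv(A)$ nearest to the origin. If (P) is feasible, then $c_*=\rho_A^+w_*$, where $w_*$ is the unit vector of maximum margin. If (D) is feasible, then $c_*=\zeros$, and $|\rho_A^-|$ is the largest radius of an origin-centered ball of $\lin(A)$ contained in $\conv(A)$ \cite[Propositions 1 and 3]{RP}. So both problems amount to approximating $c_*$. For every $x\in\conv(A)$ we have
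\begin{equation}\label{eq:proj}
c_*^Tx\ge\|c_*\|^2,\qquad\text{and hence}\qquad \|x-c_*\|^2\le\|x\|^2-\|c_*\|^2\le 1 .
\end{equation}

\paragraph{The Ramdas--Pe\~na Theorem}
Our starting point is \cite[Theorem 4]{RP}. For unit columns and feasible (P), it states that the Normalized Perceptron iterates $w_t$ and their margins $\rho_t=\min_i a_i^Tw_t/\|w_t\|$ satisfy
\begin{equation}\label{eq:RP}
\rho_A^+-\rho_t\ \le\ \Big\|\frac{w_t}{\|w_t\|}-w_*\Big\|\ \le\ \frac{4}{\rho_A^+\sqrt t}.
\end{equation}
Its dual companion \cite[Corollary 1]{RP} places the coefficients of $w_t$ within $\ell_1$ distance $2/(|\rho_A^-|\sqrt t)$ of a solution of (D).

\paragraph{Polynomial Rates}
Acceleration reduces the margin error to $O(\log n/(\rho_A^+t^2))$, see \cite{JST,WHGA}. Karmarkar, O'Carroll and Sidford \cite{KOS} went further and reached additive error $\epsilon$ in the margin with $\tilde O(\epsilon^{-2/3})$ products. Up to logarithms this is the best possible bound in terms of $\epsilon$ alone, as shown by Kornowski and Shamir \cite{KS} for deterministic algorithms and by Wu and Fang \cite{WF} for randomized ones.

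\paragraph{Linear Rates}
At high accuracy one does better by using a condition measure. When $\rho_A<0$, von Neumann's algorithm reaches $\|Ap\|\le\epsilon$ in $O(|\rho_A^-|^{-2}\log(1/\epsilon))$ steps \cite{EF}, and a smoothed variant needs $O(\sqrt n\,|\rho_A^-|^{-1}\log(1/\epsilon))$ steps \cite{SP}. For general $A$, Frank--Wolfe with away steps finds $c_*$ to accuracy $\epsilon$ in $O(\phi_A^{-2}\log(1/\epsilon))$ steps, where $\phi_A$ is the facial distance, or pyramidal width \cite{LJ,PR}. Restarted accelerated methods converge linearly at a rate set by a Hoffman constant \cite{NNG}. For (D), one could also call the algorithm of \cite{KOS} once per halving of the residual, at a total cost of $\tilde O(|\rho_A^-|^{-2/3})\cdot\log(1/\epsilon)$. Each of these bounds charges the same price for every new digit of accuracy. We will see that later digits can be made cheaper.

\subsection{Summary of Contributions}

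Our bounds use the \emph{Hoffman margin} $\sigma_A\ge\half\max\{|\rho_A^-|,\phi_A\}>0$, which is discussed in Sec.~\ref{sec:sigma}.

\begin{itemize}
\item \textbf{Analytic}: In Sec.~\ref{sec:entropy} we attach an entropy to each subspace. Enlarging the subspace raises this entropy above its old tangent planes by a first-order amount.

\item \textbf{Algorithmic}: In Sec.~\ref{sec:zoom} we give a new algorithm for which, after $t$ products, the right side of \eqref{eq:RP} becomes
\[
\frac{2}{\rho_A^+}\exp\Big(-\frac1C\min\Big\{t,\ \frac{\sigma_A\,t^{3/2}}{\Lambda}\Big\}\Big)
\]
with $C$ an absolute constant. Whichever of (P) and (D) is feasible, we find $c_*$ to accuracy $\epsilon$ with
\begin{equation}\label{eq:complexity}
O\bigg(\Big(\frac{\Lambda\,\log(1/\epsilon)}{\max\{\sigma_A,\epsilon\}}\Big)^{2/3}+\log\frac1\epsilon\bigg)
\end{equation}
products. The power $2/3$ applies to the number of digits as well as to the condition measure.

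\item \textbf{Optimality}: In Sec.~\ref{sec:lower} we show that the first term of \eqref{eq:complexity} is necessary for deterministic algorithms at high accuracy, in its joint dependence on $n$, $\sigma_A$ and $\epsilon$.
\end{itemize}

As in \cite{KOS,KS}, cost is measured in products. Between products our algorithm solves an explicit convex program built from earlier answers, and we make no claim about its total arithmetic cost.

\section{From Affine-Margins to \textit{Hoffman} Margins}\label{sec:sigma}

Let $W:=\{p\in\triangle: Ap=c_*\}$ be the set of witnesses. We define the Hoffman margin as
\begin{equation}\label{eq:sigma}
\sigma_A:=\inf_{p\in\triangle\setminus W}\frac{\|Ap-c_*\|}{\dist_1(p,W)},
\end{equation}
with $\sigma_A=\infty$ if all columns coincide. It is positive by Hoffman's theorem \cite{H}, with no assumption of uniqueness, full rank or strict complementarity. For comparison, the facial distance is
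\[
\phi_A:=\min_F\ \dist\big(F,\ \conv\{a_i:a_i\notin F\}\big),
\]
where $F$ ranges over the nonempty proper faces of $\conv(A)$.

Both parts of the next proposition are known. The first is a translate of \cite[Proposition 4]{RP}, and the second comes from \cite{PR,GP}. We include the short proofs for completeness.

\begin{proposition}\label{prop:sigma}
Assume that the columns are not all equal.
\begin{enumerate}
\item If $\conv(A)$ contains every point of its affine hull within distance $r>0$ of $c_*$, then $\sigma_A\ge r/2$. In particular, $\sigma_A\ge|\rho_A^-|/2$.
\item $\sigma_A\ge\phi_A/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $p\in\triangle\setminus W$ and put $x=Ap-c_*$.

For part 1, choose $p'\in\triangle$ with $Ap'=c_*-rx/\|x\|$, and let $\lambda=\|x\|/(\|x\|+r)$. Then $(1-\lambda)p+\lambda p'\in W$, so $\dist_1(p,W)\le2\lambda\le2\|x\|/r$.

For part 2, let $p^*\in W$ be nearest to $p$ in $\ell_1$. Write $p-p^*=\lambda(q-q')$, where $q,q'\in\triangle$ have disjoint supports and $2\lambda=\dist_1(p,W)$. Let $F$ be the face with $Aq'$ in its relative interior. Suppose $q_i>0$ for some $a_i\in F$. Then $Aq'=Aq''$ for some $q''\in\triangle$ with $q''_i>0$. Since $\lambda q'\le p^*$, the point $p^*+\lambda(q''-q')$ lies in $W$. Its distance from $p$ is $\lambda\|q-q''\|_1<2\lambda$, a contradiction. So $q$ is supported on columns outside $F$, and $\|x\|=\lambda\|Aq-Aq'\|\ge\lambda\phi_A$.
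\end{proof}

\section{Entropy with Subspaces}\label{sec:entropy}

Once $A^Tu$ is known for every $u$ in an orthonormal basis of a subspace $V$, the matrix $P_VA$ is known. In particular, we know how much of the length of each column has been seen. We record this in the weights $\mu_i:=\frac1n\exp(-\|P_Va_i\|^2)$ and define
\begin{equation}\label{eq:Psi}
\Psi_V(y):=\frac1\Lambda\sum_{i=1}^n\max_{\lambda_i\in\R}\big(\lambda_iy_i-\mu_i\cosh\lambda_i\big),\qquad y\in\R^n.
\end{equation}
This function is convex and differentiable. The maximizer is given by $y_i=\mu_i\sinh\lambda_i$, and $\nabla\Psi_V(y)=\lambda/\Lambda$.

With equal weights, $\Psi_V$ is a multiple of the hyperbolic entropy of Ghai, Hazan and Singer \cite{GHS}. Discounting a weight by a sum of squares is borrowed from second-order regret bounds in online learning \cite{CMS,SL}. The principle that a query must either help the optimization or use up part of the norm of $A$ is central to \cite{KOS}.

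\begin{proposition}\label{prop:entropy}
Let $u$ be either zero or a unit vector orthogonal to $V$, and let $V'=V+\R u$. For all $y,\hat y\in\R^n$,
\begin{gather}
-\half\ \le\ \Psi_V(y)\ \le\ \half\big(1+\|y\|_1^2\big),\label{eq:range}\\
\Psi_{V'}(y)\ \ge\ \Psi_V(\hat y)+\nabla\Psi_V(\hat y)^T(y-\hat y)+\frac{|u^TA(y-\hat y)|}{2\Lambda}.\label{eq:gain}
\end{gather}
\end{proposition}
\begin{proof}
Taking $\lambda=\zeros$ in \eqref{eq:Psi} gives $\Psi_V\ge-1/\Lambda\ge-\half$. Since $\mu_i\cosh\lambda_i\ge e^{|\lambda_i|}/(2en)$, the $i$-th maximum is at most $|y_i|\log(2n|y_i|)\le|y_i|\log(2n)+y_i^2$. Hence
\[
\Lambda\Psi_V(y)\le\|y\|_1\log(2n)+\|y\|_1^2\le\tfrac\Lambda2\big(1+\|y\|_1^2\big).
\]

For \eqref{eq:gain}, put $z=A^Tu\in[-1,1]^n$, so that the weights of $V'$ are $\mu_ie^{-z_i^2}$. Let $\hat y_i=\mu_i\sinh\lambda_i$ and $s\in\{-\half,\half\}$. The inequality $e^{r-r^2}\le1+r$ holds for $|r|\le\half$. Using it at $r=\pm sz_i$ gives
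\[
e^{-z_i^2}\cosh(\lambda_i+sz_i)\le\half e^{\lambda_i}(1+sz_i)+\half e^{-\lambda_i}(1-sz_i)=\cosh\lambda_i+sz_i\sinh\lambda_i .
\]
Substituting $\lambda+sz$ into the definition of $\Psi_{V'}$ therefore yields
\begin{align*}
\Lambda\Psi_{V'}(y)&\ge(\lambda+sz)^Ty-\sum_i\mu_i\cosh\lambda_i-sz^T\hat y\\
&=\Lambda\Psi_V(\hat y)+\lambda^T(y-\hat y)+sz^T(y-\hat y).
\end{align*}
Choose the sign of $s$ that makes the last term nonnegative.
\end{proof}

\section{The Zoom Algorithm: Superlinear Convergence}\label{sec:zoom}

The algorithm takes a number of iterations $T\ge32$ and a guess $\sigma>0$ for $\sigma_A$. We remove both inputs in Corollary~\ref{cor:free}. Set
\[
\delta:=\frac8T,\qquad \eta:=\min\Big\{\frac12,\ \frac{\sigma\sqrt T}{12\Lambda}\Big\}.
\]
The state consists of a candidate $\alpha\in\triangle$, an anchor $\bar p\in\triangle$, a scale $h>0$ and a subspace $V$. Initially $\alpha=\bar p=e_1$, $h=1$ and $V=\R a_1$. Each state defines the following functions of $p\in\R^n$:
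\[
E(p):=\frac{\|P_VAp\|^2-\|A\alpha\|^2}{h^2},\qquad
R(p):=\frac{\|P_VA(p-\bar p)\|^2}{2h^2},\qquad
y(p):=\frac{\sigma(p-\bar p)}h,
\]
\begin{equation}\label{eq:H}
G(p):=E(p)-R(p)+\max\{\eta E(p)+2\delta,\,0\},\qquad H(p):=G(p)+\Psi_V(y(p)).
\end{equation}
Both $E$ and $E-R$ are convex quadratics, so $G$ and $H$ are convex.

An iteration first computes $\hat p\in\arg\min_{p\in\triangle}H(p)$ and decomposes
\[
A\hat p=P_VA\hat p+hg\,u ,
\]
where $g\ge0$ and $u$ is a unit vector orthogonal to $V$ (with $u=\zeros$ if $g=0$). It then takes the first of the following steps whose condition holds:
\begin{align*}
&\text{(explore)}&&\eta g>\sqrt\delta:&&\text{leave }\alpha,\bar p,h\text{ unchanged};\\
&\text{(descend)}&&\eta E(\hat p)\le-2\delta:&&\alpha\leftarrow(1-\eta)\alpha+\eta\hat p;\\
&\text{(zoom)}&&\text{otherwise}:&&\bar p\leftarrow\frac{\bar p+\eta\hat p}{1+\eta},\quad h\leftarrow\frac h{1+\eta}.
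\end{align*}
In all three cases it ends by setting $V\leftarrow V+\R u$. After $T$ iterations the output is $\alpha$.

The new subspace contains $A\hat p$, so $A\alpha$ and $A\bar p$ always lie in $V$. Thus $H$ depends on $A$ only through $P_VA$. An iteration needs just the two products $A\hat p$ and $A^Tu$, and a whole run needs $2T+2$.

Two features of this design matter most. Subtracting $R$ lets the Hoffman bound \eqref{eq:sigma} cancel the growth of the entropy, so that $\min H$ stays below a constant at every scale. Also, a zoom leaves $y(\hat p)$ unchanged, so the entropy accumulated so far is kept, whereas a restart would discard it. All scales can therefore share one entropy budget.

\begin{theorem}\label{thm:main}
Let $w=A\alpha$, where $\alpha$ is the output of the Zoom algorithm, and let
\[
\varepsilon:=8\exp\Big(-\min\Big\{\frac T{36},\ \frac{\sigma T^{3/2}}{216\Lambda}\Big\}\Big).
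\]
\begin{enumerate}
\item If $\sigma\le\sigma_A$, then $\|w-c_*\|^2\le\|w\|^2-\|c_*\|^2\le\varepsilon^2$.
\item For every $\sigma>0$, we have $\|w-c_*\|\le\max\{\varepsilon,22\sigma\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
We track $M:=\min_{p\in\triangle}H(p)$ and $\gap:=\|A\alpha\|^2-\|c_*\|^2\ge0$. Primes denote quantities after an iteration, and $\hat y:=y(\hat p)$.

\medskip\noindent\textbf{(1) Initially, $M\ge-5/2$.}
For any $p$, writing $x=P_VAp$,
\[
E(p)-R(p)=\|x\|^2-\|a_1\|^2-\half\|x-a_1\|^2=\half\|x+a_1\|^2-2\|a_1\|^2\ge-2 .
\]
The maximum in \eqref{eq:H} is nonnegative, and $\Psi_V\ge-\half$.

\medskip\noindent\textbf{(2) In any state with $\sigma\le\max\{\sigma_A,h/2\}$, we have $M\le 3/2-\gap/h^2$.}
Let $p^*\in W$ be nearest to $\bar p$ in $\ell_1$. Then
\[
E(p^*)=-\frac{\gap+\|c_*-P_Vc_*\|^2}{h^2}\le0,
\]
so the maximum in \eqref{eq:H} is at most $2\delta\le\half$ at $p^*$. Since $A\bar p\in V$, we have $\|A\bar p-c_*\|^2=2h^2R(p^*)+\|c_*-P_Vc_*\|^2$. Therefore
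\[
G(p^*)\le\frac12-\frac{\gap}{h^2}-\frac{\|A\bar p-c_*\|^2}{2h^2}.
\]
The norm $\|y(p^*)\|_1=\sigma\,\dist_1(\bar p,W)/h$ is at most $\|A\bar p-c_*\|/h$ if $\sigma\le\sigma_A$, and at most $1$ if $\sigma\le h/2$. In either case \eqref{eq:range} gives $\Psi_V(y(p^*))\le1+\|A\bar p-c_*\|^2/(2h^2)$. Adding the two bounds proves the claim.

\medskip\noindent\textbf{(3) An explore or descend step gives $M'\ge M+\delta$.}
Let $\Delta:=(\|A\alpha\|^2-\|A\alpha'\|^2)/h^2$, which is zero in an explore step. In a descend step, orthogonality and convexity give
\[
\|A\alpha'\|^2=\|(1-\eta)A\alpha+\eta P_VA\hat p\|^2+\eta^2h^2g^2\le\|A\alpha\|^2+h^2\big(\eta E(\hat p)+\eta^2g^2\big).
\]
Here $\eta E(\hat p)\le-2\delta$ and $\eta^2g^2\le\delta$, so $\Delta\ge\delta$. In particular, $\gap$ never increases during the run.

Fix $p\in\triangle$ and put $\zeta=u^TAp/h$. Since $u^TA\bar p=0$, we have $E'(p)=E(p)+\zeta^2+\Delta$ and $R'(p)=R(p)+\half\zeta^2$. Hence
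\[
G'(p)\ge G(p)+\half\zeta^2+\Delta .
\]
Because $G$ is convex and $\Psi_V$ is differentiable, optimality of $\hat p$ implies
\[
G(p)+\Psi_V(\hat y)+\nabla\Psi_V(\hat y)^T(y(p)-\hat y)\ge M .
\]
The map $y(\cdot)$ is unchanged by the step, and $u^TA(y(p)-\hat y)=\sigma(\zeta-g)$. Combining the last two displays with \eqref{eq:gain}, we get
\begin{equation}\label{eq:null}
H'(p)\ge M+\Delta+\half\zeta^2+\frac{\sigma}{2\Lambda}|g-\zeta| .
\end{equation}
This settles the descend step. For an explore step, the choice of $\eta$ ensures $\sigma/(2\Lambda)\ge2\eta\sqrt\delta$. The last two terms of \eqref{eq:null} then sum to at least
\[
\half\zeta^2+2\eta\sqrt\delta\,(g-\zeta)\ \ge\ 2\eta g\sqrt\delta-2\eta^2\delta\ \ge\ 2\delta-\delta/2\ \ge\ \delta .
\]

\medskip\noindent\textbf{(4) A zoom step gives $M'\ge M-6\delta$.}
Now $\eta E(\hat p)>-2\delta$, so $H$ is differentiable at $\hat p$, with
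\begin{align}
M&=(1+\eta)E(\hat p)+2\delta-R(\hat p)+\Psi_V(\hat y),\label{eq:M}\\
\nabla H(\hat p)&=(1+\eta)\nabla E(\hat p)-\nabla R(\hat p)+\tfrac\sigma h\nabla\Psi_V(\hat y).\notag
\end{align}
Fix $p\in\triangle$, and put $q=p-\hat p$, $Q=\|P_VAq\|^2/h^2$ and $\zeta=u^TAp/h'$. The update satisfies
\[
\frac{p-\bar p'}{h'}=\frac{\hat p-\bar p+(1+\eta)q}{h}\qquad\text{and}\qquad\frac{u^TA\bar p'}{h'}=\eta g .
\]
Expanding the two quadratics exactly, and using \eqref{eq:gain} without its last term, we find
\begin{align*}
E'(p)&=(1+\eta)^2\big(E(\hat p)+\nabla E(\hat p)^Tq+Q\big)+\zeta^2,\\
R'(p)&=R(\hat p)+(1+\eta)\nabla R(\hat p)^Tq+\half(1+\eta)^2Q+\half(\zeta-\eta g)^2,\\
\Psi_{V'}(y'(p))&\ge\Psi_V(\hat y)+(1+\eta)\tfrac\sigma h\nabla\Psi_V(\hat y)^Tq .
\end{align*}
Insert these into $H'(p)\ge E'(p)-R'(p)+\Psi_{V'}(y'(p))$. The gradient terms add up to $(1+\eta)\nabla H(\hat p)^Tq$, which is nonnegative by optimality of $\hat p$. The terms in $Q$ also have a nonnegative sum. Moreover,
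\[
\zeta^2-\half(\zeta-\eta g)^2=\half(\zeta+\eta g)^2-\eta^2g^2\ge-\delta .
\]
With \eqref{eq:M} and $\eta\le\half$, we obtain
\[
H'(p)\ge(1+\eta)^2E(\hat p)-R(\hat p)+\Psi_V(\hat y)-\delta=M+(1+\eta)\eta E(\hat p)-3\delta\ge M-6\delta .
\]

\medskip\noindent\textbf{(5) Counting the zooms.}
Let $Z_t$ be the number of zooms among the first $t\le T$ iterations, so that $h_t=(1+\eta)^{-Z_t}$. By steps (1), (3) and (4), $M_t\ge-\frac52+(t-7Z_t)\delta$. Whenever step (2) applies at time $t$, it follows that
\begin{equation}\label{eq:count}
0\ \le\ \gap_t/h_t^2\ \le\ 4+(7Z_t-t)\delta\ \le\ 4+6T\delta\ =\ 52 .
\end{equation}
Suppose that it applies at $t=T$. Then $0\le56Z_T/T-4$, so $Z_T\ge T/14$. As $\log(1+\eta)\ge0.8\eta$ for $\eta\le\half$,
\[
\sqrt{\gap_T}\le\sqrt{52}\,(1+\eta)^{-T/14}\le8e^{-\eta T/18}=\varepsilon .
\]
Together with \eqref{eq:proj}, this proves part 1, and also part 2 when $h_T\ge2\sigma$.

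Part 2 is trivial when $\sigma>\half$. In the remaining case there is a last time $t<T$ with $h_t\ge2\sigma$, and then $h_t<2\sigma(1+\eta)\le3\sigma$. By \eqref{eq:count}, $\gap_T\le\gap_t\le52\cdot9\sigma^2\le(22\sigma)^2$.
\end{proof}

Part 2 protects against poor conditioning. With $\sigma=324\Lambda T^{-3/2}\log T$, it gives $\|w-c_*\|=O(\Lambda T^{-3/2}\log T)$ for every $A$, in line with the exponent of \cite{KOS}. Our main interest is part 1, and we next show that its rate can be had without knowing $\sigma_A$.

\begin{corollary}\label{cor:free}
There are deterministic algorithms, using no information about $\sigma_A$ or $\rho_A$, with the following guarantees.
\begin{enumerate}
\item Given $\epsilon\in(0,\half]$, the first returns $\alpha\in\triangle$ with $\|A\alpha-c_*\|\le\epsilon$. Its number of products is bounded by \eqref{eq:complexity}.
\item After any number $t$ of products, the second holds $\alpha_t\in\triangle$ such that $w_t=A\alpha_t$ satisfies
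\[
\|w_t-c_*\|\ \le\ \varepsilon_t:=2\exp\Big(-\frac1C\min\Big\{t,\ \frac{\sigma_At^{3/2}}\Lambda\Big\}\Big),
\]
where $C$ is an absolute constant. Consequently $\dist_1(\alpha_t,W)\le\varepsilon_t/\sigma_A$. If (P) is feasible, then also
\[
\rho_A^+-\rho_t\ \le\ \Big\|\frac{w_t}{\|w_t\|}-w_*\Big\|\ \le\ \frac{\varepsilon_t}{\rho_A^+}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For part 1, let $k=\log(16/\epsilon^2)$. For $T=2^j\lceil36k\rceil$, $j=0,1,\dots$, run the Zoom algorithm with $\sigma=216\Lambda k/T^{3/2}$, so that $\varepsilon=\epsilon^2/2$ in each run. Stop when $22\sigma\le\epsilon$, or when the output $w=A\alpha$ passes the test
\begin{equation}\label{eq:test}
\|w\|^2-\min_ia_i^Tw\le\epsilon^2 .
\end{equation}
In the first case the output is correct by Theorem~\ref{thm:main}(2). In the second it is correct because \eqref{eq:proj} gives $\|w-c_*\|^2\le\|w\|^2-c_*^Tw$, and $c_*^Tw\ge\min_ia_i^Tw$.

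If $\sigma\le\sigma_A$, the test succeeds. Indeed, \eqref{eq:proj} and Theorem~\ref{thm:main}(1) give
\[
\|w\|^2-a_i^Tw\le\|w\|^2-\|c_*\|^2+\|w-c_*\|\le\varepsilon^2+\varepsilon\le\epsilon^2 .
\]
So we stop no later than the first run with $\sigma\le\max\{\sigma_A,\epsilon/22\}$. Summing the geometric sequence of run lengths gives \eqref{eq:complexity}.

For part 2, apply part 1 with $\epsilon=\exp(-2^j)$ for $j=0,1,\dots$, and keep the latest output (initially $e_1$). Stages $0,\dots,j$ together cost $O(2^j+(\Lambda2^j/\sigma_A)^{2/3})$ products. For a suitable $C$, every stage with
\[
2^j\le X:=\tfrac2C\min\{t,\sigma_At^{3/2}/\Lambda\}
\]
is therefore complete after $t$ products. The error is at most $e^{-X/2}$ if $X\ge1$, and at most $1\le2e^{-X/2}$ otherwise.

The bound on $\dist_1(\alpha_t,W)$ follows from \eqref{eq:sigma}. If (P) is feasible, then $\|w_t\|\ge\rho_A^+$. Projection onto the ball of radius $\rho_A^+$ is nonexpansive, sends $w_t$ to $\rho_A^+w_t/\|w_t\|$, and fixes $c_*=\rho_A^+w_*$. This bounds the error in direction. The margin bound follows because $w\mapsto\min_ia_i^Tw$ is $1$-Lipschitz.
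\end{proof}

The margin version of Gordan's theorem \cite[Theorem 1]{RP} asserts that all short vectors of $\lin(A)$ have witnesses in $\triangle$. These witnesses can now be computed at the same rate.

\begin{corollary}\label{cor:gordan}
Assume $\rho_A<0$. Given $\epsilon\in(0,\half]$ and $v\in\lin(A)$ with $\|v\|\le|\rho_A^-|/2$, one can find $p\in\triangle$ with $\|Ap-v\|\le\epsilon$ using
\[
O\Big(\big(\Lambda\log(1/\epsilon)/|\rho_A^-|\big)^{2/3}+\log(1/\epsilon)\Big)
\]
products. The case $v=\zeros$ is problem (D).
\end{corollary}
\begin{proof}
The columns of $A'=\half(A-v\ones^T)$ lie in the unit ball of $\lin(A)$. Their hull contains the origin-centered ball of radius $|\rho_A^-|/4$ in that subspace. By Proposition~\ref{prop:sigma}, $\sigma_{A'}\ge|\rho_A^-|/8$. Apply Corollary~\ref{cor:free}(1) to $A'$ with accuracy $\epsilon/2$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

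We now allow any deterministic algorithm that accesses $A$ through products with arbitrary, adaptively chosen vectors. The hard instance is a bidiagonal chain that is revealed one link at a time. This resisting-oracle method goes back to Nemirovsky \cite{N}, and was adapted to margins by Kornowski and Shamir \cite{KS}. To obtain the exact exponent we damp the chain, and we build its links so that some columns run along about $\log n$ consecutive links. Those columns enlarge the ball inside the hull by a factor of order $\log n$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds. Let $T\ge9$, $T^4\le n\le e^T$, $d\ge4T+2$, $0<\sigma\le1/(340\sqrt T)$ and $\rho\in[\sigma,\half]$. Put
\[
\underline\varepsilon:=\frac\sigma{3T}\exp\Big(-\frac{C_0\,\sigma T^{3/2}}{\log n}\Big).
\]
For each deterministic algorithm using at most $T$ products, there is a matrix $A\in\R^{d\times n}$ with columns in the unit ball and $\sigma_A\ge\sigma$ such that:
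\begin{enumerate}
\item If the algorithm outputs a unit vector $w$, then $\rho_A^+=\rho$,
\[
\|w-w_*\|\ge\underline\varepsilon/\rho\qquad\text{and}\qquad\rho-\min_ia_i^Tw\ge\underline\varepsilon^2/(2\rho).
\]
\item If instead the algorithm outputs $\alpha\in\triangle$, then $|\rho_A^-|\ge2\sigma$ and $\|A\alpha\|\ge\underline\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L=\lfloor\frac14\log_2n\rfloor$, so that $2\le L\le T$ and $L\ge\frac15\log n$. Let $N$ be the least multiple of $L$ exceeding $T$, so that $N\le2T$. Put
\[
m=\frac NL\,2^L(N+2),\qquad\theta=\frac{240\,\sigma\sqrt N}L,\qquad\tau=1-\theta .
\]
The hypotheses give $\theta L\le1$, hence $\theta\le\half$. They also give $2m\le4T(T+1)n^{1/4}\le n$.

\medskip\noindent\textbf{(1) The form of the instance.}
We will choose orthonormal vectors $u_0,\dots,u_{N+1}\in\R^d$ and vectors $v_1,\dots,v_N\in\R^m$. For $\xi\in\R^N$, with the convention $\xi_0=\xi_{N+1}=0$, define
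\[
D\xi=\sum_{j=1}^{N+1}(\tau\xi_j-\xi_{j-1})u_j\ \text{ in case 1},\qquad
D\xi=\sum_{j=1}^{N}(\xi_j-\tau\xi_{j-1})u_j\ \text{ in case 2}.
\]
In both cases the triangle inequality gives $\|D\xi\|\ge\theta\|\xi\|$. The coordinates of $D\xi$ differ from the increments $\xi_j-\xi_{j-1}$ by a vector of norm at most $\theta\|\xi\|$. Thus
\begin{equation}\label{eq:D}
\frac12\Big(\sum_{j=1}^{N}(\xi_j-\xi_{j-1})^2\Big)^{1/2}\le\|D\xi\|\le\Big(\sum_{j=1}^{N+1}(\xi_j-\xi_{j-1})^2\Big)^{1/2}+\theta\|\xi\| .
\end{equation}
The instance is
\[
A=b\ones^T+[\,B,\ -B,\ 0\,],\qquad B=\frac1{16}\sum_{l=1}^N(De_l)v_l^T,\qquad b=\rho_0u_0+\sigma u_1,
\]
where the zero block has $n-2m$ columns. In case 1 we take $\rho_0=\big(\rho^2-\sigma^2/\sum_{j=0}^N\tau^{2j}\big)^{1/2}$, and in case 2 we take $\rho_0=0$. The vectors $u_0,u_1$ are fixed in advance. A product with $A$ or $A^T$ therefore reduces to a single product with $B$ or $B^T$.

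\medskip\noindent\textbf{(2) Answering the queries.}
In round $j\le T$ we let the algorithm ask for both $Bx_j$ and $B^Tw_j$. We treat its output as one more query. In case 1 we set $w_{T+1}=w$. In case 2 we let $x_{T+1}$ be the difference of the first two length-$m$ blocks of $\alpha$, so that $A\alpha=b+Bx_{T+1}$. All queries not otherwise specified, up to round $N$, are zero.

Split the rounds $1,\dots,N$ into consecutive intervals of length $L$. Give each interval its own group of $2^L(N+2)$ column indices of $B$. At the start of an interval, all indices of its group, and no others, are \emph{active}. In round $j$, after seeing $x_j$ and $w_j$, do the following.
\begin{itemize}
\item Choose a unit vector $u_{j+1}$ orthogonal to $u_0,\dots,u_j$ and $w_1,\dots,w_j$. This is possible because $d\ge2N+2$.
\item Consider the vectors of $[-1,1]^m$ that are supported on the $s$ active indices and orthogonal to $x_1,\dots,x_j$. They form a nonempty symmetric polytope, and each vertex has at least $s-N$ entries equal to $\pm1$. Let $v_j$ be a vertex with at least $(s-N)/2$ entries equal to $+1$.
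\item Keep active only the indices where $v_j$ equals $+1$. Then deactivate one of these too, and call it $i_j$.
\end{itemize}
In one round the quantity $s+N+2$ drops by at most a factor of two. So $s\ge N+2$ at the start of each of the $L$ rounds of an interval, and $i_j$ always exists.

By construction, $v_l^Tx_j=0$ for $l\ge j$, and $(De_l)^Tw_j=0$ for $l>j$. The answers in round $j$ thus involve only vectors already chosen, and they agree with the final matrix $B$.

\medskip\noindent\textbf{(3) The columns are short.}
Column $i$ of $B$ is $D\pi_i/16$, where $\pi_i=((v_1)_i,\dots,(v_N)_i)$. This vector vanishes outside one interval. Inside that interval it consists of a possibly empty run of ones, then one entry in $[-1,1]$, then zeros. By \eqref{eq:D}, $\|D\pi_i\|\le\sqrt6+\theta\sqrt L\le4$. Hence every column of $A$ has norm at most $\half+\sigma+\frac14\le1$.

\medskip\noindent\textbf{(4) The hull contains a large ball.}
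If $j$ lies in the interval $I=\{f,\dots,\ell\}$, then $\pi_{i_j}$ is the indicator vector of $\{f,\dots,j\}$. So the restriction of any $\xi\in\R^N$ to $I$ equals
\[
\sum_{j=f}^{\ell-1}(\xi_j-\xi_{j+1})\pi_{i_j}+\xi_\ell\,\pi_{i_\ell},
\qquad\text{where}\qquad
|\xi_\ell|\le\frac1L\sum_{j\in I}|\xi_j|+\sum_{j=f}^{\ell-1}|\xi_j-\xi_{j+1}| .
\]
Summing over the intervals, $\xi$ is a combination of the $\pi_i$ whose coefficients have $\ell_1$ norm at most
\[
2\sum_{j=2}^N|\xi_j-\xi_{j-1}|+\frac{\|\xi\|_1}L
\ \le\ \sqrt N\Big(4+\frac1{\theta L}\Big)\|D\xi\|
\ \le\ \frac{5\sqrt N}{\theta L}\|D\xi\|
\ =\ \frac{\|D\xi/16\|}{3\sigma}.
\]
Here we used Cauchy--Schwarz, \eqref{eq:D}, $\|D\xi\|\ge\theta\|\xi\|$ and $\theta L\le1$. It follows that the affine hull of $\conv(A)$ is $b+\mathrm{range}(D)$, and that $\conv(A)$ contains all points of this affine hull within distance $3\sigma$ of $b$.

\medskip\noindent\textbf{(5) The output is inaccurate.}
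In case 1, $\mathrm{range}(D)$ is the orthogonal complement of $z=\sum_{j=1}^{N+1}\tau^{j-1}u_j$ in the span of $u_1,\dots,u_{N+1}$. The point of $b+\mathrm{range}(D)$ nearest to the origin is therefore $\rho_0u_0+\sigma z/\|z\|^2$. It has norm $\rho$ and lies within $\sigma$ of $b$. By step (4) this point is $c_*$, and $\conv(A)$ contains the relative ball of radius $2\sigma$ around it. Proposition~\ref{prop:sigma} gives $\sigma_A\ge\sigma$. Since $u_{N+1}^Tw=0$,
\[
\rho\|w-w_*\|\ \ge\ u_{N+1}^Tc_*\ =\ \frac{\sigma\tau^N}{\|z\|^2}\ \ge\ \frac{\sigma\tau^N}{3T}.
\]
For the margin, we have $\rho-\min_ia_i^Tw\ge\rho-c_*^Tw=\frac\rho2\|w-w_*\|^2$.

In case 2, $\mathrm{range}(D)$ is the span of $u_1,\dots,u_N$ and contains $b=\sigma u_1$. By step (4), $|\rho_A^-|\ge2\sigma$, so again $\sigma_A\ge\sigma$. The vector $z=\sum_{j=1}^N\tau^{N-j}u_j$ satisfies $z^TD\xi=\xi_N$ for all $\xi$. Hence $z^TBx_{T+1}=v_N^Tx_{T+1}/16=0$, and
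\[
\|A\alpha\|\ \ge\ \frac{z^Tb}{\|z\|}\ \ge\ \frac{\sigma\tau^{N-1}}{\sqrt N}\ \ge\ \frac{\sigma\tau^N}{3T}.
\]

Finally, $\tau^N\ge e^{-2\theta N}$ and $2\theta N\le2400\,\sigma(2T)^{3/2}/\log n$, so we may take $C_0=7000$.
\end{proof}

To compare this with \eqref{eq:complexity}, take $\epsilon\le\sigma^4$ and
\[
T=\Big\lfloor\Big(\frac{\log n\,\log(1/\epsilon)}{5C_0\,\sigma}\Big)^{2/3}\Big\rfloor .
\]
Whenever this $T$ meets the hypotheses of Theorem~\ref{thm:lower}, we have $\underline\varepsilon\ge\sigma^3\epsilon^{1/5}>\epsilon$ and $\log(1/\epsilon)=O(T)$. In that range, the deterministic complexity of reaching accuracy $\epsilon$ on instances with $\sigma_A\ge\sigma$ is therefore
\[
\Theta\Big(\big(\sigma^{-1}\log n\,\log(1/\epsilon)\big)^{2/3}\Big).
\]
By case 2 and Corollary~\ref{cor:gordan}, the same formula holds for (D) on instances with $|\rho_A^-|\ge2\sigma$.

\section{Discussion}

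\subsection{Conjugate Gradients and Bundle Methods}

Superlinear convergence is familiar for linear equations. Conjugate gradients speeds up as it disposes of the large eigenvalues \cite{W,AL}, and a bound on the trace limits how many of these there can be. Theorem~\ref{thm:main} establishes an effect of this kind in the presence of the constraint $p\in\triangle$, without first identifying the support vectors. The condition $\|a_i\|\le1$ plays the part of the trace bound, and $\sigma_A$ that of the least singular value.

The division of iterations into those that move an anchor and those that only improve a model resembles the serious and null steps of bundle methods, and the progress and model-update steps of \cite{KOS}. The ingredients that we have not seen elsewhere are the subtracted quadratic $R$ and the zoom step, which together carry one potential across all scales.

\subsection{Summary}

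We have replaced the $1/\sqrt t$ rate in \eqref{eq:RP} by a superlinear rate that holds for every instance, and by the same argument improved the linear rates for (D). The exponent $\sigma_At^{3/2}/\log n$ is optimal in the range covered by Theorem~\ref{thm:lower}. In that range, the constant in a Hoffman bound with margins determines the worst-case cost of high accuracy.

Some questions are left unanswered. Our lower bound does not cover randomized algorithms or $t\gg\sigma_A^{-2}$, and its instances have columns of norm at most one rather than exactly one. Our iterations also require much more arithmetic than a Perceptron update, and it would be useful to attain the same rate with closed-form steps.

\end{document}
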